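# The Price of Smoothing the Convex Part in Graduated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems minimize a Lipschitz convex function plus a smooth nonconvex function. Graduated optimization can smooth the whole objective, as GradOpt does, or only the nonconvex part, as Chen, Zhou and Zhang proposed. They reported the rate $O(1/\varepsilon)$ and asked whether second-order or other methods can be faster. We show that the answer depends on which part is smoothed. Problems that are nice under partial smoothing need only polylogarithmically many queries. Problems that are nice under full smoothing need $\tilde\Theta(\sqrt{d/\varepsilon})$ queries in dimensions $\log(1/\varepsilon)\lesssim d\lesssim 1/(\varepsilon\log^3(1/\varepsilon))$, and their dimension-free complexity is $\tilde\Theta(1/\varepsilon)$. The lower bound holds for randomized algorithms that have the exact proximal map of the convex part and all derivatives of the nonconvex part. The matching algorithm rests on a variance inequality for nonsmooth convex functions. The same arguments give the complexity of minimizing the ball smoothing of a convex function.

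## 1 Introduction

Regularized learning, image restoration and sparse recovery all lead to the problem
$$\min_{w\in\mathcal C}F(w)=h(w)+f(w),\tag{1}$$
where $h:\mathbb R^d\to\mathbb R$ is convex but possibly nonsmooth, and $f$ is smooth. If $f$ is convex too, the nonsmoothness of $h$ costs nothing once its proximal map is available. For example, Prox-SVRG converges linearly on strongly convex finite sums [20].

For nonconvex $f$, the graduated optimization algorithm (GOA) [3] seeks a global minimizer by following the minimizers of less and less smoothed objectives. Hazan, Levy and Shalev-Shwartz [11] defined a class of *nice* functions on which this succeeds. Their method GradOpt averages all of $F$ over balls and uses $\tilde O(1/\varepsilon^2)$ gradients. Sato and Iiduka [17] obtain a rate of the same order under a relaxed notion of niceness.

Chen, Zhou and Zhang [7] proposed to leave $h$ unchanged and smooth only $f$, because the result is closer to $F$. For smooth objectives they state an $O(1/\varepsilon)$ bound on the number of SVRG epochs, and their theorem for the proximal variant states a logarithmic bound. They ask whether the rate $O(1/\varepsilon)$ can be accelerated. In their examples $h$ is quadratic, so the two smoothings differ by a constant. This leaves open whether partial smoothing has any advantage in complexity.

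The lower bounds we know of do not settle this. Those of Nemirovski and Yudin [16] concern local oracles and convex instances that one proximal query solves. Woodworth and Srebro [19] allow proximal queries, but only to one summand of a finite sum at a time. Kornowski and Shamir [12] bound the smoothness that an efficient smoothing procedure can achieve. Our algorithms may query the proximal map of the entire nonsmooth part.

**Main Contributions.**

- We prove an $\tilde\Omega(\sqrt{d/\varepsilon})$ lower bound for problems (1) that are nice under full smoothing. It starts in logarithmic dimension and reaches $\tilde\Omega(1/\varepsilon)$. So on GradOpt's class, neither proximal steps nor higher derivatives improve the rate $1/\varepsilon$ by more than logarithms.
- We give a matching algorithm, which improves GradOpt's $\tilde O(1/\varepsilon^2)$ to $\tilde O(\min\{1/\varepsilon,\sqrt{d/\varepsilon}\})$ for (1). Under partial smoothing the same outer loop has polylogarithmic cost. Thus the two classes are exponentially separated.
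- We show that minimizing the radius-$s$ smoothing of a $G$-Lipschitz convex function takes $\tilde\Theta(\sqrt d\,Gs/\varepsilon)$ queries in the corresponding range of dimensions. The bounds obtained from general stochastic methods [8, 14] are quadratic in $1/\varepsilon$.

Section 2 fixes the setting. Sections 3 and 4 give the lower and upper bounds. Section 5 treats convex functions, and Section 6 lists open questions. The lemmas are proved in the appendices.

## 2 Setting and Definitions

**Notation:** $\mathbb B$ is the Euclidean unit ball, $\mathbb B_s(w)=w+s\mathbb B$, and $u$ is uniform on $\mathbb B$. The variables $Z,Z'$ are independent standard normals. We fix $a>0$, $c\in[1/2,1)$ and $r\ge1.5$. The letter $C$ denotes positive constants depending only on $a,c,r$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in the problem parameters, including the initial size of $\nabla f$.

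### 2.1 Common Definitions

The set $\mathcal C\subset\mathbb R^d$ is a known convex body of diameter $D$. The function $h$ is convex and $G$-Lipschitz, and $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. A point $w\in\mathcal C$ is *$\varepsilon$-accurate* if $F(w)\le\min_{\mathcal C}F+\varepsilon$.

**Definition 1** (Queries). One query returns one of the following.

1. The value of $f$ and all its existing derivatives at a chosen point of $\mathbb R^d$.
2. The value and subdifferential of $h$ at a chosen point of $\mathbb R^d$.
3. The minimizer of $h+\varphi$, for a chosen closed, proper, strongly convex $\varphi$.

The third type includes proximal steps with any step size, metric and convex constraint.

### 2.2 Fully and Partially Nice Problems

Write $\hat g_s(w)=\mathbf E\,g(w+su)$. The *full smoothing* of (1) at level $\delta$ is $\Phi_\delta=\hat h_{a\delta}+\hat f_{a\delta}$. The *partial smoothing* is $\Phi_\delta=h+\hat f_{a\delta}$.

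**Definition 2** ($(a,c,\sigma)$-nice [7, 11]). Problem (1) is *fully* or *partially* nice, according to the smoothing used, if there are points $w^*_\delta\in\arg\min_{\mathcal C}\Phi_\delta$ such that, for every $\delta>0$,

- $\|w^*_\delta-w^*_{c\delta}\|\le c\delta$, and
- $\Phi_\delta$ is $\sigma$-strongly convex on $\mathcal C\cap\mathbb B_{r\delta}(w^*_\delta)$.

GradOpt's class is the fully nice one with $c=1/2$ and $r=3$. Let $Q_{\rm full}$ and $Q_{\rm part}$ be the least numbers of queries with which a randomized algorithm finds an $\varepsilon$-accurate point with probability $2/3$ on every problem of the class. We assume $L\ge\sigma$ and put
$$\kappa=\frac L\sigma,\qquad M=\frac G\sigma\sqrt{\frac L\varepsilon}.$$

### 2.3 Standard Facts

**(F1)** For Lipschitz $g$, $\operatorname{Var}g(u)\le\mathbf E\|\nabla g(u)\|^2/(d+1)$. If $g$ is 1-Lipschitz, then $\mathbf Ee^{\lambda(g-\mathbf Eg)}\le e^{\lambda^2/(2d+2)}$. These follow from the same inequalities on the sphere $S^{d+1}$ [2], whose first $d$ coordinates are uniform on $\mathbb B$.

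**(F2)** If $\mathcal K$ is convex and symmetric about the origin, then $\Pr(w+su\in\mathcal K)$ is largest at $w=0$ [1].

**(F3)** For a Poisson process $X$ of finite intensity $\nu$ and a square-integrable functional $\Psi$,
$$\operatorname{Var}\Psi(X)\le\int\mathbf E\big(\Psi(X\cup\{\xi\})-\Psi(X)\big)^2\,\nu(d\xi)$$
by [13]. The relative entropy of a Poisson process of intensity $\rho\nu$ with respect to one of intensity $\nu$ is $\int(\rho\log\rho-\rho+1)\,d\nu\le\int(\rho-1)^2d\nu$.

## 3 Lower Bound under Full Smoothing

We hide the global minimizer in a narrow well of $f$. Outside the well, the only information about its position is a small common bias in the slopes of many linear pieces of $h$. Full smoothing averages these pieces, and the bias pulls the smoothed minimizer into the well. A known norm covers all but a few pieces at each point the algorithm visits, so the algorithm has to collect them a few at a time.

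The ingredients have precedents in the maxima of linear functions of [16], the random halfspaces of Nazarov [15], and the wall function of Bubeck et al. [5].

### 3.1 The Hard Instance

Write $w=(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$ with $k=\lfloor d/2\rfloor$. Set
$$R=\frac{r+1}a,\qquad b=\frac1{64(R+1)},\qquad s_1=\frac b{32},\qquad\mu=\min\Big\{\frac1{6a},\frac18\Big\}.$$
Choose a sufficiently small constant $\gamma>0$, and then a sufficiently large constant $C_0$. Let $K,M_0\ge C_0$ satisfy
$$C_0\log(KM_0)\le d\le\frac{M_0^2}{C_0\log^3M_0}.\tag2$$
With $p_0=1-1/e$, define
$$t=\sqrt{40\log M_0},\quad N=\frac1{\Pr(Z\ge t)},\quad\Gamma=\frac{M_0}{2\sqrt d},\quad\alpha=\sqrt{\frac\gamma{t\Gamma}},\quad\theta=\frac2{p_0\Gamma\alpha}.$$
Then $N\le Cte^{t^2/2}$, and (2) gives
$$\alpha\le\gamma,\qquad\theta^2t^2=\frac{4t^3}{p_0^2\gamma\Gamma}\le\gamma^2.\tag3$$

For a unit vector $v\in\mathbb R^k$, let $w^*=(v,0)$. Let $X$ be a Poisson process on $\mathbb R^d$ with intensity $\nu_v=N\cdot\mathcal N(-\theta w^*,I)$. With $S(x,y)=(\alpha x,y)$, the convex part is
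$$h(w)=\Gamma\max\Big\{\frac{tb}4,\ t\|Sw\|,\ \max_{\xi\in X}\langle\xi,Sw\rangle\Big\}.\tag4$$

Fix a smooth nonincreasing function $\omega$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Let
$$\phi(x)=(1-\|x\|^2)\,\omega(4\|x\|),\qquad\chi(y)=\omega(\|y\|/b),\qquad v'=(1+1/K)v.$$
Let $A\ge4$ be a dimension-independent bound on $\|\nabla^2\chi\|$. The nonconvex part is
$$f=f_0-KW,\qquad f_0(w)=\|x\|^2+AK\|y\|^2,\qquad W(w)=\phi(x-v')\chi(y).$$
It is infinitely differentiable and $C_1K$-smooth for a constant $C_1$. It agrees with $f_0$ near every point outside the cone
$$\mathcal V=\{(x,y):x\ne0,\ \langle x,v\rangle\ge\|x\|/2\}.$$

The first lemma says that the smoothed convex part nearly cancels $\nabla f_0(w^*)=2w^*$ at coarse scales and has little effect at fine scales.

**Lemma 3.1.** For each $v$, the following holds with probability at least $0.9$. The function $h$ is $M_0$-Lipschitz, $h(w^*)=\min h$, and $g_s=\nabla\hat h_s(w^*)$ satisfies
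$$\|g_s\|\le4\min\{1,s/s_1\}\quad(0<s\le b/2),\qquad\|g_s+2w^*\|\le\mu s\quad(s\ge b/2).$$

**Lemma 3.2.** On the event of Lemma 3.1, the problem is fully $(a,c,1)$-nice on every convex body $\mathcal C\supseteq\mathbb B_2(0)$. Moreover, every $K/2$-accurate point lies in $\mathcal V$.

### 3.2 Complexity Analysis

**Lemma 3.3.** Let $v$ be uniform on the unit sphere. An algorithm that makes at most $M_0\sqrt d/(C\log^{3/2}M_0)$ queries outputs a point of $\mathcal V$ with probability at most $1/2$.

**Theorem 3.4.** There is a constant $C$ with the following property. Suppose that $\kappa,M\ge C$, that $\mathcal C\supseteq\mathbb B_{C\sqrt{\varepsilon/L}}(0)$, and that $C\log(\kappa M)\le d\le M^2/(C\log^3M)$. Then
$$Q_{\rm full}\ge\frac{M\sqrt d}{C\log^{3/2}M}.$$
At the largest admissible $d$, this is $\Omega\big(G^2L/(\sigma^2\varepsilon\log^3M)\big)$.

*Proof.* Put $K=\kappa/C_1$, $\varrho=\sqrt{2C_1\varepsilon/L}$ and $M_0=G/(\sigma\varrho)=M/\sqrt{2C_1}$. Then (2) holds. Replace $h$ and $f$ by $\sigma\varrho^2h(\cdot/\varrho)$ and $\sigma\varrho^2f(\cdot/\varrho)$.

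With probability at least $0.9$, the result is fully $(a,c,\sigma)$-nice with constants $G$ and $L$. Since $\sigma\varrho^2K/2=\varepsilon$, its $\varepsilon$-accurate points then lie in $\mathcal V$. A correct algorithm, stopped at its query budget, therefore outputs a point of $\mathcal V$ with probability at least $0.6$. Lemma 3.3 gives the bound. ∎

## 4 Graduated Optimization Algorithm with Cutting Planes

The analysis in [7] bounds the variance of a sampled gradient through the smoothness of the sampled function. Our $h$ is not smooth, and we use the following inequality instead.

**Lemma 4.1.** Let $h$ be convex and $G$-Lipschitz, and let $\varsigma=s/\sqrt{d+1}$. For all $w,w'$,
$$\operatorname{Var}\big[h(w'+su)-h(w+su)\big]\le2G\varsigma\,\langle\nabla\hat h_s(w')-\nabla\hat h_s(w),\,w'-w\rangle.$$

Thus the sampling noise can be large only in directions where $\hat h_s$ is strongly curved. We combine this with the stochastic cutting-plane scheme of Sidford and Zhang [18] and Marsden et al. [14]. The latter observed that a cut needs to be accurate only in the direction of the optimum. Lemma 4.1 makes the batch size required by $h$ linear in the inverse accuracy when $f=0$.

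**Lemma 4.2.** Suppose that $\hat h_s+\hat f_s$ is convex on a convex body $\mathcal K$ of diameter at most $\delta$. Here $L=0$ is allowed. With probability $1-q$, it can be minimized on $\mathcal K$ to accuracy $\Delta$ using
$$\tilde O\Big(d+\frac{\sqrt d\,Gs}\Delta\Big(1+\frac{L\delta^2}\Delta\Big)+\frac{L^2s^2\delta^2}{\Delta^2}\Big)$$
gradient queries. The dependence on $1/q$ is polylogarithmic.

### 4.1 The Algorithm

The outer loop is the same for both smoothings. It minimizes over small balls, as in [6], so that it stays in the convex region even when $r=1.5$.

> **Algorithm 1**
>
> 1. Choose any $w\in\mathcal C$ and set $\delta=D$.
> 2. While $\delta>\frac{1-c}2\sqrt{\varepsilon/L}$:
>    - (a) Repeat 81 times: let $\mathcal K=\mathcal C\cap\mathbb B_{\delta/4}(w)$, and replace $w$ by a point of $\mathcal K$ within $\delta/80$ of $\arg\min_{\mathcal K}\Phi_\delta$.
>    - (b) Set $\delta\leftarrow c\delta$.
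> 3. Output $\arg\min_{z\in\mathcal C}\{h(z)+\langle\nabla f(w),z\rangle+\frac L2\|z-w\|^2\}$.

An update in step (a) can use Lemma 4.2 or stochastic gradient steps. The following bounds for the latter are routine.

**Lemma 4.3.** Suppose that $\Phi_\delta$ is $\sigma$-strongly convex on $\mathcal K$. With probability $1-q$, one update can be made in

- $O\big((\kappa^2+G^2/(\sigma\delta)^2)\log(2/q)\big)$ queries under full smoothing, and
- $O(\kappa^2\log(2/q))$ queries under partial smoothing.

### 4.2 Convergence and Complexity Analyses

**Theorem 4.4.** Let $\Lambda=2+\log(1+LD^2/\varepsilon)$. In every dimension,
$$Q_{\rm full}=\tilde O\big(d+\kappa M\sqrt d+\kappa^2\big),\qquad Q_{\rm full}=O\big((M^2+\kappa^2\Lambda)\log\Lambda\big),$$
$$Q_{\rm part}=O(\kappa^2\Lambda\log\Lambda).$$

*Proof.* There are $O(\Lambda)$ updates. We give each one failure probability $1/(C\Lambda)$ and assume that all succeed.

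We claim that $\|w-w^*_\delta\|\le5\delta/4$ throughout. This holds initially, and it implies that $\Phi_\delta$ is strongly convex on $\mathcal K\subseteq\mathbb B_{1.5\delta}(w^*_\delta)$. Let $p$ be its minimizer on $\mathcal K$.

If $\|w-w^*_\delta\|\le\delta/4$, then $p=w^*_\delta$. Otherwise $\Phi_\delta$ strictly decreases along the segment from $p$ to $w^*_\delta$, so this segment leaves the ball immediately. Hence $\|p-w\|=\delta/4$ and $\langle w^*_\delta-p,p-w\rangle\ge0$, which gives
$$\|p-w^*_\delta\|\le\sqrt{\|w-w^*_\delta\|^2-\delta^2/16}\le\|w-w^*_\delta\|-\delta/40.$$
Each such update gains at least $\delta/80$, so after 81 updates $\|w-w^*_\delta\|\le\delta/80$. Then $\|w-w^*_{c\delta}\|\le\delta/80+c\delta\le5c\delta/4$, which proves the claim.

The points $w^*_{c^j\delta}$ converge to a point $w_\infty$ within $c\delta/(1-c)$ of $w^*_\delta$. This point minimizes $F$ on $\mathcal C$, because the smoothings converge uniformly to $F$. At termination, $\|w-w_\infty\|\le2\delta/(1-c)\le\sqrt{\varepsilon/L}$. Up to an additive constant, the objective of step 3 lies between $F(z)$ and $F(z)+L\|z-w\|^2$. So the output is $\varepsilon$-accurate.

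Every level used has $G/(\sigma\delta)\le CM$. Lemma 4.2 with $s=a\delta$ and $\Delta=\frac\sigma2(\delta/80)^2$ gives the first bound. Summing Lemma 4.3 over the geometric sequence of levels gives the other two. ∎

Theorems 3.4 and 4.4 together give the main result.

**Corollary 4.5.** Fix $G,L,\sigma$ with $\kappa\ge C$, let $\mathcal C=\mathbb B$, and let $\varepsilon\to0$. There is a constant $C'$, independent of $d$ and $\varepsilon$, such that
$$Q_{\rm full}=\tilde\Theta\big(\sqrt{d/\varepsilon}\big)\qquad\text{for}\quad C'\log\frac1\varepsilon\le d\le\frac1{C'\varepsilon\log^3(1/\varepsilon)}.$$
Moreover $\sup_dQ_{\rm full}=\tilde\Theta(1/\varepsilon)$, whereas $\sup_dQ_{\rm part}=O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$.

## 5 Extensions

**Smoothed Convex Functions:** The same lemmas apply to the basic subproblem of randomized smoothing, in which we query $h$ and want to minimize $\hat h_s$.

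**Theorem 5.1.** Let $h$ be convex and $G$-Lipschitz, and put $M'=Gs/\varepsilon$. On any convex body, $\hat h_s$ can be minimized to accuracy $\varepsilon$, with probability $2/3$, using $\tilde O(d+M'\sqrt d)$ subgradients of $h$.

If $M'\ge C$ and $C\log M'\le d\le M'^2/(C\log^3M')$, then $\Omega(M'\sqrt d/\log^{3/2}M')$ queries are necessary on $\mathbb B_{2s}(0)$, even when proximal queries are allowed.

*Proof.* The upper bound is Lemma 4.2 with $f=0$.

For the lower bound, rescale to $s=1$ and $\varepsilon=1/8$, and take $M_0=M'/8-6$ and $K=C_0$. Add to (4) the known 6-Lipschitz convex function that equals $\|w\|^2$ on $\mathbb B_3(0)$ and $6\|w\|-9$ outside. One query to $h$ answers one query to the sum.

On $\mathbb B_2(0)$ the smoothed sum is $\hat h_1+\|w\|^2$ plus a constant, so it is 2-strongly convex. On the event of Lemma 3.1, its gradient at $w^*$ has norm at most $1/8$. Every $1/8$-accurate point is then within $1/2$ of $w^*$, and hence lies in $\mathcal V$. Apply Lemma 3.3 as before. ∎

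## 6 Discussion

Leaving the convex part unsmoothed changes the query complexity of nice problems from polynomial to polylogarithmic in $1/\varepsilon$. The separation uses a nonsmooth $h$; for quadratic $h$ the two classes coincide. Our upper bounds count queries, not arithmetic operations. Two questions remain:

- The dimension-free bounds match in $G,L,\sigma$ and $\varepsilon$, up to logarithms, when $M\ge\kappa\ge C$. The dimension-dependent bounds differ by a factor $\kappa$. Which is correct?
- For $d\gg M^2$, full smoothing perturbs each coordinate too little for our construction. Does the proximal oracle help in that range?

## A Proof of Lemma 3.1

In this proof $C$ does not depend on $\gamma$ or $C_0$. By (2), we can make $e^{-d/C}$ smaller than any fixed power of $1/(KM_0)$. Since $\mathbf E\|u_y\|^2=(d-k)/(d+2)$, (F1) gives
$$\Pr(\|u_y\|\le1/2)\le e^{-d/C}.\tag5$$

Let $\mathcal G$ be the event that $|X|\le2N$ and that every $\xi\in X$ has $\|\xi\|\le2\sqrt d$ and $\langle\xi,w^*\rangle\le2t$. It fails with probability at most $1/N+Ne^{-d/C}+Ne^{-2t^2}\le0.05$. On $\mathcal G$, $h$ is $M_0$-Lipschitz. Also $h(w^*)=\Gamma tb/4=\min h$, because $\alpha\le b/16$.

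Write $z=S(w^*+su)$ and $\bar z=z/\|z\|$.

**Fine scales.** Let $s\le s_1$ and assume $\mathcal G$. Then $\|z\|<b/4$, so $\nabla h(w^*+su)=0$ unless $s\langle S\xi,u\rangle\ge tb/8=4ts_1$ for some $\xi\in X$. By (F1) and $2NM_0\le e^{t^2}$,
$$\|g_s\|\le2NM_0\,e^{-2t^2s_1^2/s^2}\le e^{-s_1^2/s^2}\le s/s_1.$$

**The mean for $s\ge s_1$.** Fix $u$ and let $t'=t\max\{1,b/(4\|z\|)\}$. Almost surely $\nabla h(w^*+su)=\Gamma S\zeta$. Here $\zeta$ is the point of $X$ maximizing $\langle\xi,\bar z\rangle$ if this maximum exceeds $t'$, and otherwise $\zeta$ is $t\bar z$ or $0$. The first case has probability
$$P(u)=1-\exp\big(-N\Pr(Z\ge t'+\theta\langle w^*,\bar z\rangle)\big).$$
The normal hazard rate at $\tau\ge0$ is at most $\tau+1$, and $\theta t\le\gamma$. Hence $P(u)\le p_0+C\gamma$ always, and $|P(u)-p_0|\le C\gamma$ when $\|z\|\ge b/4$.

The components of the points of $X$ orthogonal to $\bar z$ are independent of their components along $\bar z$. Therefore
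$$\mathbf E_X\zeta=-\theta P(u)w^*+\lambda(u)\bar z,$$
where $\lambda$ depends only on $\|z\|$ and $\langle w^*,\bar z\rangle$. We have $|\lambda|\le3t$, because $0\le\langle\zeta,\bar z\rangle\le2t+\sum_{\xi\in X}(\langle\xi,\bar z\rangle-2t)_+$ and the sum has mean at most 1.

Applying $\Gamma S$ to the first term gives $-2(P(u)/p_0)w^*$. For the second term, the $y$-component is odd in $u_y$ and averages to zero. The $x$-component is $\Gamma\alpha^2\lambda(v+su_x)/\|z\|$. Its norm is at most $6\gamma(1+s)/s$ when $\|u_y\|\ge1/2$, and at most $3t\Gamma$ always. With (5), this yields
$$\|\mathbf Eg_s\|\le2+C\gamma\quad(s\ge s_1),\qquad\|\mathbf Eg_s+2w^*\|\le C\gamma\quad(s\ge b/2).\tag6$$

**The variance for $s\ge s_1$.** Let $p(\xi)=\Pr_u(\langle\xi,\bar z\rangle\ge t)$ and $R_X=\max\{t,\max_{\xi\in X}\|\xi\|\}$. Gaussian tails and (2) give $\mathbf ER_X^2\le Cd$. Adding a point $\xi$ to $X$ changes $g_s$ by at most $\Gamma(\|\xi\|+R_X)p(\xi)$. Applying (F3) to each coordinate,
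$$\mathbf E\|g_s-\mathbf Eg_s\|^2\le C\Gamma^2\int(\|\xi\|^2+d)\,p(\xi)^2\,\nu_v(d\xi).$$

Write $p(\xi)^2$ as a probability over two independent samples $u,u'$. Except with probability $e^{-d/C}$, we have $\|u_y\|,\|u'_y\|\ge1/2$ and $\langle u_y,u_y'\rangle\le1/32$. Since $\alpha(1+s)/s\le1/8$, this gives $\langle\bar z,\bar z'\rangle\le1/4$.

For such a pair and $\xi\sim\mathcal N(-\theta w^*,I)$, the variable $\langle\xi,\bar z+\bar z'\rangle$ has mean at most 2 and variance at most $5/2$. It exceeds $2t$ with probability at most $e^{-(2t-2)^2/5}\le e^{-3t^2/4}$. Splitting the integral at $\|\xi\|=2\sqrt d$, we get
$$\mathbf E\|g_s-\mathbf Eg_s\|^2\le CM_0^2N\big(e^{-3t^2/4}+e^{-d/C}\big)\le M_0^{-7}.$$

**All scales at once.** Take a grid of mesh $M_0^{-4}$ in $[s_1,M_0^2]$ that contains $s_1$ and $b/2$. By Chebyshev's inequality, $\|g_s-\mathbf Eg_s\|\le\gamma$ at all $O(M_0^6)$ grid points with probability at least $0.95$.

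For $s,s'\ge s_1$, the uniform laws on $s\mathbb B$ and $s'\mathbb B$ are within $d|s-s'|/s_1$ in total variation. So on $\mathcal G$, the vector $g_s$ varies by at most $2dM_0^{-3}/s_1\le\gamma$ between adjacent grid points. For small $\gamma$, (6) now gives the claimed bounds on $[s_1,M_0^2]$. For $s\ge M_0^2$ we have $\|g_s+2w^*\|\le M_0+2\le\mu s$. ∎

## B Proof of Lemma 3.2

**Strong convexity.** Since $\chi$ is nonnegative and $A$-smooth, $\|\nabla\chi\|^2\le2A\chi$. Where $\|x-v'\|\le1/4$, the second derivative of $f$ in a direction $(p,p')$ is therefore at least
$$(2+2K\chi)\|p\|^2-K\sqrt{2A\chi}\,\|p\|\|p'\|+AK\|p'\|^2\ \ge\ (2+K\chi)\|p\|^2+2K\|p'\|^2.\tag7$$
If $s\le4b$, this region contains $\mathbb B_{(R+1)s}(w^*)$, so $\nabla^2\hat f_s\succeq2I$ on $\mathbb B_{Rs}(w^*)$.

If $s\ge4b$, we use that $f=f_0$ where $\|y\|\ge2b$. By (F2) and (5), $\Pr(\|y+su_y\|\le2b)\le e^{-d/C}$ for every $y$. Hence $\nabla^2\hat f_s\succeq(2-CKe^{-d/C})I\succeq I$ everywhere.

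In both cases $\hat F_s$ is 1-strongly convex on $\mathbb B_{Rs}(w^*)$.

**Location of the minimizers.** Let $w_s$ minimize $\hat F_s$ on $\mathcal C$. We show that
$$\|w_s-w^*\|\le s/(3a).\tag8$$
Write $\hat F_s=U-K\hat W_s$. The function $U$ is 2-strongly convex, and $\nabla U(w^*)=g_s+2w^*$.

*Case $s\ge b/2$.* The function $W$ is a mixture of indicators of products of balls centered at $(v',0)$. By (F2), $\hat W_s$ is maximal at that point. Its Hessian in $x$ is bounded by a constant, so $\hat W_s(w^*)\ge\max\hat W_s-C/K^2$. Thus $U(w_s)\le U(w^*)+C/K$. Strong convexity gives $\|w_s-w^*\|\le\mu s+\sqrt{C/K}$, which implies (8) for large $K$.

*Case $s\le b/2$.* Here $\|\nabla U(w^*)\|\le6$, so $U\ge U(w^*)-9$. Also $\hat W_s(w^*)\ge1-(s+1/K)^2\ge1-1/1024$. If $\|x-v'\|\ge1/8$, then $\hat W_s(w)\le1-1/256$, and so
$$\hat F_s(w)\ge\hat F_s(w^*)-9+3K/1024>\hat F_s(w^*).$$
On the cylinder $\|x-v'\|\le1/8$, the function $\hat F_s$ is strictly convex by (7). Any critical point in this cylinder is therefore the unique global minimizer.

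On $\mathbb B_b(w^*)$, $f$ is a $K$-strongly convex quadratic with gradient zero at $w^*$. So $\hat F_s$ is $K$-strongly convex on $\mathbb B_{b/2}(w^*)$, with gradient $g_s$ at the center. Its minimizer on this ball lies within $\|g_s\|/K\le4/K<b/2$ of $w^*$, and is thus a critical point in the cylinder and in $\mathcal C$. Hence $\|w_s-w^*\|\le4s/(s_1K)$, which implies (8).

**Conclusion.** Put $s=a\delta$. By (8), $\|w^*_\delta-w^*_{c\delta}\|\le(1+c)\delta/3\le c\delta$ and $\mathbb B_{r\delta}(w^*_\delta)\subseteq\mathbb B_{Rs}(w^*)$. So the problem is fully nice. Outside $\mathcal V$ we have $F\ge\min h$, whereas $F(w^*)\le\min h+2-K<\min h-K/2$. ∎

## C Proof of Lemma 3.3

Let $T$ be the number of queries, and run the algorithm with $f_0$ in place of $f$. Let $\mathcal A$ be the event that the output, or some point at which $f_0$ is queried, lies in $\mathcal V$. The real and modified runs agree until such a point is produced. So it suffices to bound $\Pr(\mathcal A)$.

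**Simulation by probes.** A *probe* at $w\ne0$ reveals the points of $X$ in
$$H_w=\{\xi:\langle\xi,Sw\rangle\ge t\|Sw\|\}.$$
A probe at $0$ reveals nothing. Let $h_{\rm seen}\le h$ be (4) with only the revealed points. After a probe at $w$, we have $h=h_{\rm seen}$ near $w$. So one probe answers a query of the second type.

For a query $\varphi$ of the third type, probe at the minimizer $w$ of $h_{\rm seen}+\varphi$, and repeat until a probe reveals nothing new. At that moment, for every $z$,
$$(h+\varphi)(w)=(h_{\rm seen}+\varphi)(w)\le(h_{\rm seen}+\varphi)(z)\le(h+\varphi)(z).$$
So $w$ is the correct answer.

Given the earlier probes, $X$ restricted to the unexplored region is still Poisson with the restricted intensity. By (3), $\nu_v(H_w)\le N\Pr(Z\ge t-\theta)\le2$. Each probe therefore reveals nothing new with conditional probability at least $e^{-2}$, and the expected number of probes is at most $e^2T$.

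**Information in one probe.** Let $\Pr_0$ be the law under which $X$ has intensity $\nu_0=N\cdot\mathcal N(0,I)$ and is independent of $v$. The density $\rho=d\nu_v/d\nu_0$ satisfies $\log\rho=-\theta\langle\xi,w^*\rangle-\theta^2/2$.

The restriction of $\nu_0$ to $H_w$ is a probability measure. Under it, $|\langle\xi,w^*\rangle|$ is stochastically dominated by $t+|Z|+|Z'|$. Using $(e^\lambda-1)^2\le\lambda^2e^{2|\lambda|}$ and $\theta t\le1$, we get
$$\int_{H_w}(\rho-1)^2\,d\nu_0\le C\theta^2t^2.$$
Consider the joint law of $v$, the algorithm's random seed and the probe transcript. By (F3) and the chain rule, its relative entropy under $\Pr$ with respect to $\Pr_0$ is at most $CT\theta^2t^2$.

**Conclusion.** Under $\Pr_0$ the run is independent of $v$. A fixed point lies in $\mathcal V$ with probability at most $e^{-k/8}$, by the usual bound on spherical caps. Since $T\le M_0^2$, (2) gives $\Pr_0(\mathcal A)\le(T+1)e^{-k/8}\le e^{-k/16}$. The data-processing inequality yields
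$$\Pr(\mathcal A)\le\frac{CT\theta^2t^2+\log2}{k/16}.$$
By (3), $k/(\theta t)^2\ge M_0\sqrt d/(C\log^{3/2}M_0)$. So the right side is at most $1/2$ when the constant in the lemma is large enough. ∎

## D Proof of Lemma 4.1

We use the $L^2$ duality method familiar from proofs of the Brascamp–Lieb inequality [4]. Assume first that $h$ is smooth, and write $H=\nabla^2h\succeq0$. Let expectations be over a ball of radius $s$ with any center. Fix a vector $y$, and put $Y=\langle\nabla h,y\rangle$ and $V=\operatorname{Var}Y$.

Let $\psi$ solve $-\operatorname{tr}\nabla^2\psi=Y-\mathbf EY$ in the ball, with zero normal derivative on the boundary. On a convex domain such a solution satisfies $\mathbf E\|\nabla^2\psi\|_F^2\le\mathbf E(\operatorname{tr}\nabla^2\psi)^2=V$ [9, Section 3.1]. By (F1),
$$\mathbf E\|\nabla\psi\|^2=\operatorname{Cov}(\psi,Y)\le\varsigma\sqrt{V\,\mathbf E\|\nabla\psi\|^2},$$
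so $\mathbf E\|\nabla\psi\|^2\le\varsigma^2V$.

The field $\langle\nabla h,\nabla\psi\rangle\nabla\psi$ is tangent to the boundary, so its divergence has mean zero. Hence
$$\mathbf E[\nabla\psi^\top H\nabla\psi]=-\mathbf E\big[\nabla h^\top\nabla^2\psi\,\nabla\psi+\langle\nabla h,\nabla\psi\rangle\operatorname{tr}\nabla^2\psi\big]\le2G\varsigma V.$$
Integration by parts also gives $V=\mathbf E\langle\nabla Y,\nabla\psi\rangle=\mathbf E[y^\top H\nabla\psi]$. By Cauchy–Schwarz for the form $H$, we get $V^2\le2G\varsigma V\,\mathbf E[y^\top Hy]$. That is,
$$\operatorname{Var}\langle\nabla h(w+su),y\rangle\le2G\varsigma\;y^\top\nabla^2\hat h_s(w)\,y.$$

Take $y=w'-w$ and average this inequality along the segment from $w$ to $w'$. The variance of an average is at most the average of the variances, which proves the lemma for smooth $h$.

For general $h$, mollify. The mollifications are convex and $G$-Lipschitz, and they converge uniformly. The gradients of their ball averages converge too, since these are surface integrals of the function. ∎

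## E Proof of Lemma 4.2

Write $\Phi=\hat h_s+\hat f_s$. A *batch* at $w$ is the mean $g$ of $n$ independent copies of $\nabla F(w+su)$. We first analyze one batch, with tolerance $\Delta_0$ and failure probability $q_0$.

**Claim.** For a suitable
$$n=\tilde O\Big(1+\frac{G\varsigma}{\Delta_0}\Big(1+\frac{L\delta^2}{\Delta_0}\Big)+\frac{L^2\varsigma^2\delta^2}{\Delta_0^2}\Big),$$
all fixed $w,z\in\mathcal K$ with $\Phi(w)\ge\Phi(z)+\Delta_0$ satisfy $\Pr(\langle g,z-w\rangle\ge0)\le q_0$.

*Proof.* Let $y=z-w$, and write $\psi(\tau)=\Phi(w+\tau y)=\psi_h(\tau)+\psi_f(\tau)$. This is a convex $C^1$ function on $[0,1]$ with $\psi'(0)\le-\Delta_0$. Put $\tau_0=\min\{1,\Delta_0/(8L\delta^2)\}$. Then $\psi_f'$ varies by at most $\Delta_0/8$ on $[0,\tau_0]$.

Let $\tau_*$ be the largest $\tau\le\tau_0$ with $\psi'(\tau)\le-\Delta_0/2$. Then
$$\psi(0)-\psi(\tau_*)\ge\tau_0\Delta_0/2.$$
This is immediate if $\tau_*=\tau_0$. Otherwise it follows from $\psi(\tau_*)-\psi(1)\le\Delta_0/2$.

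On $[0,\tau_*]$, the function $-\psi'$ is nonincreasing, is at least $\Delta_0/2$, and varies by at most $2G\delta+\Delta_0/8$. So this interval splits into at most $J=\lceil\log_2(2+4G\delta/\Delta_0)\rceil$ pieces, on each of which $-\psi'$ varies by a factor of at most 2. Choose the piece $[\tau_1,\tau_2]$ on which $\psi$ drops most. With $\ell=\tau_2-\tau_1$ and $m=-\psi'(\tau_2)$,
$$m\ge\Delta_0/2,\qquad m\ell\ge\frac{\tau_0\Delta_0}{4J},\qquad\psi_h'(\tau_2)-\psi_h'(\tau_1)\le2m.$$

Define, for the analysis only,
$$Y=\frac{h(w+\tau_2y+su)-h(w+\tau_1y+su)}\ell,\qquad Y'=\langle\nabla f(w+su),y\rangle.$$
Convexity of $h$ gives $\langle\nabla F(w+su),y\rangle\le Y+Y'$, and
$$\mathbf E(Y+Y')\le\psi_h'(\tau_2)+\psi_f'(0)\le-3m/4.$$

Let $B=2G\varsigma/\ell$. Lemma 4.1 gives $\operatorname{Var}Y\le2Bm$. By (F1), $Y-\mathbf EY$ is sub-Gaussian with parameter $B$. So all $n$ of its copies are at most $\beta=B\sqrt{2\log(3n/q_0)}$, except with probability $q_0/3$.

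The variable $\min\{Y-\mathbf EY,\beta\}$ has nonpositive mean and second moment at most $2Bm$. By the one-sided Bernstein inequality, its sample mean exceeds $m/4$ with probability at most $e^{-nm/(C\beta)}$. Note that $B/m\le8JG\varsigma/(\tau_0\Delta_0)$.

By (F1) again, the sample mean of $Y'-\mathbf EY'$ exceeds $m/4$ with probability at most $\exp(-n\Delta_0^2/(128L^2\varsigma^2\delta^2))$. For the stated $n$, the last two probabilities are each at most $q_0/3$. Outside the three exceptional events, $\langle g,y\rangle\le-m/4<0$. ∎

**Cutting planes.** One gradient of $f$ gives a number $V\ge2\Delta_0+\delta\max_{\mathcal K}\|\nabla\Phi\|$. Let $p$ minimize $\Phi$ on $\mathcal K$, and let $\mathcal K^*=p+(\Delta_0/V)(\mathcal K-p)$. Then $\Phi\le\Phi(p)+\Delta_0$ on $\mathcal K^*$.

Starting from $\mathcal K$, take a fresh batch $g_i$ at the centroid $w_i$ of the current body, and remove the points with $\langle g_i,z-w_i\rangle>0$. If $g_i=0$, make any cut through $w_i$. Each cut removes at least a fraction $1/e$ of the volume [10]. After $I=O(d\log(V/\Delta_0))$ cuts, at least half of $\mathcal K^*$ has been removed.

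Call $w_i$ *bad* if $\Phi(w_i)\ge\Phi(p)+2\Delta_0$. By the Claim, a fixed point of $\mathcal K^*$ is removed at a bad centroid with probability at most $Iq_0$. By Markov's inequality, with probability at least $1-2Iq_0$, less than half of $\mathcal K^*$ is removed at bad centroids. In that case some centroid is not bad.

**Selection.** As in [14, 18], run a knockout tournament among the centroids. A match bisects the segment between its two points $E=\lceil\log_2(V/\Delta_0)\rceil$ times, and returns a point of the final segment. Each bisection takes a batch $g$ at the midpoint $w$ and discards a half on which $\langle g,\cdot-w\rangle\ge0$, keeping $w$.

Apply the Claim to a minimizer on the current segment. Except with probability $q_0$, a bisection raises the minimum of $\Phi$ on the segment by at most $\Delta_0$. So a match returns a point at most $(E+1)\Delta_0$ worse than its better input.

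The winner has error at most $(2+(E+1)\lceil\log_2I\rceil)\Delta_0$. The procedure uses $O(IE)=\tilde O(d)$ batches and fails with probability $O(IEq_0)$. Take $\Delta_0$ to be $\Delta$ divided by a polylogarithmic factor, and $q_0=q/(CIE)$. ∎

## F Proof of Lemma 4.3

Let $s=a\delta$, and let $p$ minimize $\Phi_\delta$ on $\mathcal K$. For $\eta\le1/(2\sigma)$ we give a step $w\mapsto w_+$ in $\mathcal K$ with
$$\mathbf E\|w_+-p\|^2\le(1-\eta\sigma)\|w-p\|^2+\eta^2\Sigma^2.\tag9$$

**Full smoothing.** Let $g=\nabla F(w+su)$ and $w_+=\Pi_{\mathcal K}(w-\eta g)$, where $\Pi_{\mathcal K}$ is the projection. We have $p=\Pi_{\mathcal K}(p-\eta\nabla\Phi_\delta(p))$ and $\|g-\nabla\Phi_\delta(p)\|\le\Sigma:=2G+L(\delta+2s)$. Nonexpansiveness of the projection and strong convexity give (9).

**Partial smoothing.** Let $g=\nabla f(w+su)$, and let $w_+$ minimize $h+\langle g,\cdot\rangle+\frac1{2\eta}\|\cdot-w\|^2$ on $\mathcal K$. Then $(w-w_+)/\eta-g+\nabla\hat f_s(w_+)$ is a subgradient at $w_+$ of $\Phi_\delta$ restricted to $\mathcal K$. Put $\Sigma=L(\delta+2s)$. Strong convexity gives
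$$\begin{aligned}(1+2\eta\sigma)\|w_+-p\|^2&\le\|w-p\|^2-\|w_+-w\|^2+2\eta\langle\nabla\hat f_s(w_+)-g,\,w_+-p\rangle\\&\le\|w-p\|^2-\|w_+-w\|^2+2\eta\Sigma\|w_+-w\|+2\eta\langle\nabla\hat f_s(w)-g,\,w-p\rangle.\end{aligned}$$
The last term has mean zero, and the two before it sum to at most $\eta^2\Sigma^2$. This gives (9).

In either case take $\eta=\sigma\delta^2/(C\Sigma^2)$. After $O(\Sigma^2/(\sigma\delta)^2)$ steps, Markov's inequality puts the iterate within $\delta/240$ of $p$ with probability at least $0.9$. Following [16], make $O(\log(2/q))$ independent runs, and return an output that has more than half of the outputs within $\delta/120$ of it. With probability $1-q$, such an output exists and is within $\delta/80$ of $p$. ∎
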